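\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}

\title{The cost of approximately rational moves\\ in extensive games with limited foresight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of an extensive game the players must see if no single move, at any history, is to be improvable by more than $\eps$ against the play that actually follows. Games have payoffs in $[0,1]$, length at most $d$ and at most $b$ actions per move. In deterministic two-player zero-sum games of perfect information, nested beliefs of order $k$ achieve $\eps=1/(k+1)$ while inspecting $O(d(bd)^k)$ histories per move, and any smaller fixed $\eps$ requires $\Omega(b^{k+1})$. For each fixed $\eps$, polynomially many histories still suffice in zero-sum games with chance and simultaneous moves, provided past moves are observed. In general-sum games $\eps=1/500$ already requires $b^{\Omega(d)}$. For turn-based games with payoff vectors in a given compact convex set, the best $\eps$ attainable at polynomial cost is, up to absolute constants, the distance of that set from a line.
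\end{abstract}

\section{Introduction}

A Chess program inspects a tiny part of the game tree before it moves. Its opponent does the same one move later, from a different position, and sees things that the first player did not. Each player is thus responding to decisions that will be made on information she does not have. Rubinstein \cite[p.~134]{Rubinstein} singled out the modelling of such limited foresight as a major open challenge.

Turrini \cite{Turrini} approaches it by giving the players playouts and nested beliefs about one another's sight. Each move is a best response to the predicted later moves, the mover's own included. The beliefs are part of the input, however, and the predictions may be entirely wrong. In Jehiel's model \cite{Jehiel} forecasts are correct, but a player need not be able to derive them from the part of the game that she sees.

\medskip\noindent
{\bf The problem.} Can one have both? We look for a way of choosing moves that inspects few histories and, when everybody uses it, makes every move an approximate best response to what will \emph{really} happen afterwards. We call the largest gain from changing a single move the \emph{regret}. It is measured in final, undiscounted payoffs and at every history. By ``few'' we mean polynomially many in the length $d$ of the game and the number $b$ of actions per move. The tree itself may have $b^d$ leaves.

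\medskip\noindent
{\bf Our contribution.} Throughout, payoffs lie in $[0,1]$ and all past moves are observed.
\begin{itemize}
\item In deterministic turn-based zero-sum games, beliefs of order $k$ give regret at most $1/(k+1)$, however long the game, with $O(d(bd)^k)$ queries per move. Each mover knows her true expected payoff exactly (Theorem~\ref{thm:exist}).
\item The trade-off is sharp in $b$: any smaller fixed regret needs $\Omega(b^{k+1})$ queries. For players whose search is not randomised, the exponent of $d$ is also optimal up to an additive constant (Theorem~\ref{thm:opt}).
\item With chance moves, every regret above $1/(k+1)$ is attainable with the same power of $b$, up to logarithms (Theorem~\ref{thm:chance}). With simultaneous moves as well, every fixed positive regret is attainable at polynomial cost (Theorem~\ref{thm:sim}). Both results are for zero-sum games.
\item In two-player general-sum games a small constant regret needs exponentially many queries and is {\sf PSPACE}-hard to attain (Theorem~\ref{thm:hard}). For turn-based games with any number of players and a compact convex set of payoff vectors, the threshold for polynomial cost is within constant factors of the distance of that set from a line (Theorem~\ref{thm:dich}).
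\end{itemize}
Small regret also limits the gain from changing several moves (Proposition~\ref{prop:r}), but it is weaker than approximate Nash equilibrium, and our players randomise. Neither feature can be removed at polynomial cost (Section~\ref{sec:compute}).

\medskip\noindent
{\bf Related literature.} Sight functions are due to Grossi and Turrini \cite{GT}, and beliefs about sights to Turrini \cite{Turrini}, who measures running time against the number of histories. Mirrokni, Thain and Vetta \cite{MTV} study the outcomes of lookahead search, and Kroer and Sandholm \cite{KS} study how to exploit it. For large stochastic games, sparse sampling \cite{KMS} attains the stronger Nash guarantee at a cost exponential in the horizon. The planner of Grill et al.\ \cite{Grill} for regularised games relies on discounting. Closest in spirit is the theorem of Chen and Goldberg \cite{CG} that optimal stopping can be approximated by nested simulation of a depth independent of the horizon. We know of no earlier bound polynomial in the horizon for the problem studied here. Daskalakis, Golowich and Zhang \cite{DGZ} prove hardness at constant accuracy for a different general-sum problem, stationary equilibria of explicitly given games.

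Several of our ingredients are familiar. The sights are those of limited discrepancy search \cite{HG}, and the recursion resembles nested Monte-Carlo search \cite{CSST}. Its rate $1/(k+1)$ is akin to that of anchored iteration for nonexpansive maps \cite{Halpern}. Mixing moves so as to realise a softened value appears in \cite{AL}. Backward recursion along a sampled path is standard in the dual approach to optimal stopping \cite{Rogers}.

\medskip\noindent
{\bf Paper structure.} Section~\ref{sec:model} defines games, procedures and regret. Section~\ref{sec:main} builds the beliefs, proves that they are optimal, adds chance and simultaneous moves, and then treats general payoffs. Section~\ref{sec:end} lists what remains open.

\section{Games and players with limited foresight}\label{sec:model}

\paragraph{Extensive games}
A game is a finite tree $H$ of {\bf histories} of length at most $d\geq1$. Each terminal history $z\in Z$ has a payoff $u_i(z)\in[0,1]$ for each player $i$. At a {\bf chance history} the successor is drawn from a fixed distribution, with any finite number of outcomes. At a {\bf decision history} $h$ one player picks one of at most $b\geq 2$ actions $a$, leading to $ha$. Such games are {\bf turn-based}, and they are {\bf deterministic} if they have no chance histories.

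A {\bf zero-sum} game has two players, Max and Min, with payoffs $u$ and $1-u$. Where we say so, we allow {\bf simultaneous moves}: both players pick one of at most $b$ actions, and the pair determines the successor.

Every action set has a {\bf default} action $0$. It may be the first in a list, or the suggestion of any fixed deterministic heuristic. We write $h0$ for the successor under the default actions. A {\bf playout} from $h$ takes default actions and samples chance moves until the game ends.

\paragraph{Procedures and sights}
A {\bf query} to a history returns its movers and their actions, or its payoffs, or, at a chance history, a fresh sample of the successor. A {\bf procedure} is a randomised algorithm that is given $b$, $d$ and the current history, makes queries, and outputs a lottery over the mover's actions. It is run afresh, with independent coins, by each player at each move. The histories it queries are the mover's {\bf sight}. Its {\bf cost} is the largest number of queries in one run. On deterministic games, a procedure has {\bf deterministic sight} if it uses no coins before it outputs its lottery.

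In each game a procedure induces a behaviour strategy profile $\sigma$. Let $U_i(h)$ be the expected payoff of $i$ when $\sigma$ is played from $h$. In zero-sum games $U$ denotes that of Max.

\begin{definition}[Regret]
A profile has {\bf regret at most $\eps$} if, at every decision history $h$, no mover $i$ can raise her expected payoff from $h$ by more than $\eps$ by changing her behaviour at $h$ alone. In a turn-based game this says $U_i(h)\geq\max_aU_i(ha)-\eps$. A procedure has regret at most $\eps$ on a class of games if its profile does in each of them.
\end{definition}

This is subgame-perfect $\eps$-equilibrium of the agent form. It also constrains a player who plans several moves ahead.

\begin{proposition}\label{prop:r}
Let $\sigma$ have regret at most $\eps$, and let player $i$ change her behaviour on a set $D$ of histories. If the resulting play from $h$ visits $D$ at most $r$ times in expectation, she gains at most $r\eps$.
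\end{proposition}
\begin{proof}
Along the new play, the conditional expected increment of $U_i$ is zero outside $D$ and at most $\eps$ on $D$. Sum the increments.
\end{proof}

We will identify $U$ through the following fact, which is immediate by induction from the leaves.

\begin{lemma}\label{lem:real}
In a zero-sum game, let $F:H\to\mathbb R$ equal $u$ on $Z$ and equal its mean over the successors at chance histories. Suppose that at each decision history $h$, the mean of $F$ over the successors under $\sigma$ is within $\tau$ of $F(h)$. Then $|U-F|\leq d\tau$ everywhere.
\end{lemma}

\section{Nested beliefs and rational moves}\label{sec:main}

\subsection{Belief chains of bounded order}

\begin{example}[Acting on a discovery]\label{ex}
Ann moves twice, with $b$ actions each time. One of the $b^2$ outcomes pays $1$ and the others pay $0$. She can afford $O(b)$ queries per move, so at her first move she will almost certainly not see the prize. At her second move she sees it if it is still available. If she would then take it for sure, her first move has regret close to $1$. If she would ignore it, her second move has regret $1$. If she takes it with probability $1/2$, neither regret exceeds $1/2$.
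\end{example}

A discovery must therefore be discounted as it passes back to earlier movers, and it must have lost all its weight when it leaves their sight. The following definition does this for both players at once, in a game of any length.

\begin{definition}[Evaluation of order $k$]\label{def:W}
In a deterministic zero-sum game put $W_{-1}=0$, and for $k\geq0$ put
\[
W_k(h)=\begin{cases}
(k+1)\,u(h)&\text{if $h$ is terminal,}\\
\max\{W_k(h0),\ \max_aW_{k-1}(ha)\}&\text{if Max moves at $h$,}\\
\min\{W_k(h0),\ 1+\min_aW_{k-1}(ha)\}&\text{if Min moves at $h$.}
\end{cases}
\]
\end{definition}

So $W_0(h)$ is the payoff of the playout from $h$. A player of order $k$ attributes order $k$ to the mover who follows the default action, and order $k-1$ to the others. The number $W_k(h)$ depends only on the set $s_k(h)$ of histories that extend $h$ with at most $k$ non-default moves. Both $s_k(h0)$ and $s_{k-1}(ha)$ are contained in $s_k(h)$, as the monotonicity condition on beliefs in \cite{Turrini} requires.

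\begin{lemma}\label{lem:W}
For all $k\geq0$ we have $W_{k-1}\leq W_k\leq W_{k-1}+1$.
\end{lemma}
\begin{proof}
For $k=0$ this holds because payoffs lie in $[0,1]$. For $k\geq1$ use induction on $k$ and, within it, induction from the leaves. At a terminal history the difference is $u(h)$. Elsewhere, each argument of the maximum or minimum that defines $W_k(h)$ exceeds the corresponding argument for $W_{k-1}(h)$ by a number in $[0,1]$.
\end{proof}

\subsection{Computing rational moves}\label{sec:compute}

In Algorithm~\ref{alg} the mover departs from the default just often enough to make her evaluation come true.

\begin{algorithm}[ht]
\caption{The move of order $k$}\label{alg}
\KwIn{A decision history $h$ of a deterministic zero-sum game}
\KwOut{A lottery over the actions at $h$}
Compute $W_k(h)$ by Definition~\ref{def:W}\;
\lIf{$W_k(h)=W_k(h0)$}{\Return the default action}
$a^*\leftarrow$ an action maximising (for Max) or minimising (for Min) $W_{k-1}(ha)$\;
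$p\leftarrow\bigl(W_k(h)-W_k(h0)\bigr)/\bigl(W_k(ha^*)-W_k(h0)\bigr)$\;
\Return $a^*$ with probability $p$, and the default action otherwise\;
\end{algorithm}

\begin{theorem}[Existence Theorem]\label{thm:exist}
On deterministic zero-sum games, Algorithm~\ref{alg} has deterministic sight, cost at most $4(d+1)(bd)^k$ and regret at most $1/(k+1)$. Moreover $U=W_k/(k+1)$ at every history.
\end{theorem}
\begin{proof}
Suppose $W_k(h)\neq W_k(h0)$. By Lemma~\ref{lem:W},
\begin{align*}
W_k(h0)<W_k(h)&=W_{k-1}(ha^*)\leq W_k(ha^*)&&\text{if Max moves,}\\
W_k(h0)>W_k(h)&=1+W_{k-1}(ha^*)\geq W_k(ha^*)&&\text{if Min moves.}
\end{align*}
Hence $p\in(0,1]$. In all cases the lottery gives $W_k$ the mean $W_k(h)$ over the successors, so $U=W_k/(k+1)$ by Lemma~\ref{lem:real}. Lemma~\ref{lem:W} also gives, for every action $a$,
\begin{align*}
W_k(ha)&\leq W_{k-1}(ha)+1\leq W_k(h)+1&&\text{if Max moves,}\\
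W_k(ha)&\geq W_{k-1}(ha)\geq W_k(h)-1&&\text{if Min moves.}
\end{align*}
Dividing by $k+1$ bounds the regret. The number $T_k$ of queries needed to evaluate $W_k$ satisfies $T_{-1}=0$ and $T_k\leq d+1+bd\,T_{k-1}$. Thus $T_k\leq2(d+1)(bd)^k$. The algorithm needs two such evaluations, at $h$ and at $ha^*$.
\end{proof}

No procedure does substantially better, whether or not it is organised around beliefs.

\begin{theorem}[Optimality Theorem]\label{thm:opt}
Let $k\geq0$, and let a procedure have regret at most $\eps$ on the deterministic games with payoffs in $\{0,1\}$ in which only Max moves.
\begin{enumerate}
\item[(a)] If $c=1-(k+1)\eps>0$ and $d\geq k+1$, its cost is at least $(c\,b^{k+1}-1)/(k+1)$.
\item[(b)] If it has deterministic sight and $\eps<1/(k+2)$, its cost is at least $\sum_{j=0}^k\binom{d-1}{j}(b-1)^{j+1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $T$ be the cost. In the complete $b$-ary tree of height $n\leq d$, give payoff $1$ to a uniformly random leaf $z$ and $0$ to the others. A whole play makes at most $nT$ queries. With the same coins, it coincides with the play of the all-zero game unless the latter queries $z$. Therefore
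\begin{equation}\label{eq:needle}
\Pr[\text{play ends at }z]\leq(nT+1)/b^n.
\end{equation}
On the other hand, $U$ falls by at most $\eps$ at each step from $z$ back to the root, so this probability is at least $1-n\eps$. Take $n=k+1$.

(b) The count is that of the Sauer--Shelah lemma for trees \cite{RST}. Let $f(n,j)=\sum_{i\leq j}\binom ni(b-1)^i$. We claim that if a complete subtree of height $n$ has fewer than $f(n,j)$ leaves of payoff $0$, then $U\geq1-j\eps$ at its root. If $n=0$ or $j=0$, all its leaves pay $1$. Otherwise
\[
f(n,j)=f(n-1,j)+(b-1)f(n-1,j-1).
\]
If some child has fewer than $f(n-1,j-1)$ zeros, apply induction to it and lose $\eps$. If none does, every child has fewer than $f(n-1,j)$ zeros, and we apply induction to all of them and average. This proves the claim.

Run the procedure at the root of the all-zero tree of height $d$. At least $b-1$ actions receive probability at most $1/2$. Fix such an action $a$, and change to $1$ the payoffs of all unqueried leaves below it. The run at the root is unchanged. If it queried fewer than $f(d-1,k)$ leaves below $a$, the claim makes its regret at least $(1-k\eps)/2>\eps$. So it makes at least $(b-1)f(d-1,k)$ queries.
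\end{proof}

Fix $\eps\in(0,1)$ and consider deterministic zero-sum games. For fixed $d\geq\lceil1/\eps\rceil-1$, the least cost of regret $\eps$ is
\[
\Theta\bigl(b^{\lceil1/\eps\rceil-1}\bigr).
\]
For $b=2$, $\eps<1/2$ and deterministic sight, it lies between $\Omega(d^{\lceil1/\eps\rceil-3})$ and $O(d^{\lceil1/\eps\rceil})$.

Inequality~\eqref{eq:needle} with $n=d$ also explains the choice of solution concept. In that game an $\eps$-Nash equilibrium reaches $z$ with probability at least $1-\eps$. A \emph{pure} profile with regret below $1$ reaches $z$ surely, because its values $U$ are $0$ or $1$. Both therefore cost $\Omega(b^d/d)$. In particular, pure solutions such as those of \cite{Turrini} cannot guarantee any nontrivial regret with polynomial sights, whatever beliefs are used.

\subsection{Chance and simultaneous moves}

All games in this subsection are zero-sum. With chance moves, the default continuation is itself an exponentially large tree, and Definition~\ref{def:W} would nest up to $d$ expectations. We first reduce this depth to a constant.

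\subsubsection{Evaluation by nested playouts}

A {\bf corridor system} $(g,\ell,r)$ consists of a function $g:Z\to[0,1]$ and, for each decision history, an interval $[\ell(h),r(h)]$ that meets $[0,1]$. Infinite endpoints are allowed. A function $F:H\to[0,1]$ {\bf $\gamma$-fits} the system if it equals $g$ on $Z$, equals its mean over the successors at chance histories, and satisfies at each decision history
\begin{equation}\label{eq:fit}
\begin{gathered}
\ell(h)\leq F(h)\leq r(h),\\
F(h)>F(h0)\ \Rightarrow\ F(h)\leq\ell(h)+\gamma,\qquad
F(h)<F(h0)\ \Rightarrow\ F(h)\geq r(h)-\gamma.
\end{gathered}
\end{equation}
The slack $\gamma$ does not accumulate along the game.

\begin{lemma}\label{lem:comp}
Let $F$ and $F'$ $\gamma$-fit $(g,\ell,r)$ and $(g',\ell',r')$. If $g\leq g'+c$, $\ell\leq\ell'+c$ and $r\leq r'+c$, then $F\leq F'+c+\gamma$.
\end{lemma}
\begin{proof}
Use induction from the leaves. Only decision histories need an argument. If $F(h)>F(h0)$, then $F(h)\leq\ell(h)+\gamma\leq F'(h)+c+\gamma$. If $F'(h)<F'(h0)$, then $F'(h)\geq r'(h)-\gamma\geq F(h)-c-\gamma$. Otherwise $F(h)-F'(h)\leq F(h0)-F'(h0)$.
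\end{proof}

Let $\gamma=1/n$ for a positive integer $n$. We build a fitting function in $n$ rounds. After round $i$ its value at $h$ is confined to the window $[Q_i(h),Q_i(h)+w_i]$, where $w_i=1-i\gamma$ and $Q_0=0$. Write $\clip(x;s,t)=\min\{t,\max\{s,x\}\}$. Given $Q_i$ and a playout $h_0,\dots,h_e$ from $h=h_0$, put $\Delta_e=\gamma g(h_e)$ and work backwards. At a chance history put $\Delta_t=\Delta_{t+1}$, and at a decision history put
\begin{equation}\label{eq:clip}
\Delta_t=\clip\bigl(\Delta_{t+1};\ \ell(h_t)-w_{i+1}-Q_i(h_t),\ r(h_t)-Q_i(h_t)\bigr).
\end{equation}
Then let $Q_{i+1}(h)=Q_i(h)+\mathbb E\,\Delta_0$, the expectation being over the playout.

\begin{lemma}\label{lem:window}
Every $\Delta_t$ lies in $[0,\gamma]$, and $Q_n$ $\gamma$-fits $(g,\ell,r)$.
\end{lemma}
\begin{proof}
We maintain the invariant $\ell-w_i\leq Q_i\leq r$, which holds for $i=0$. Under it, the lower endpoint in \eqref{eq:clip} is at most $\gamma$ and the upper one is at least $0$. Hence every $\Delta_t$ lies in $[0,\gamma]$. At a decision history $\Delta_0$ lies between the two endpoints, which do not depend on the playout, so the invariant passes to $i+1$. For $i=n$ it is the first line of \eqref{eq:fit}.

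The number $\Delta_t$ depends only on the playout from $h_t$ on. So $Q_{i+1}-Q_i$ equals $\gamma g$ on $Z$ and equals its mean over the successors at chance histories. At a decision history $h$, its values at $h$ and $h0$ are $\mathbb E\Delta_0$ and $\mathbb E\Delta_1$.

If $Q_n(h)>Q_n(h0)$, then $\Delta_0>\Delta_1\geq0$ on some playout in some round. The lower endpoint in that round is positive, and so $Q_n(h)\leq Q_i(h)+w_i<\ell(h)+\gamma$. If $Q_n(h)<Q_n(h0)$, then $\Delta_0<\Delta_1\leq\gamma$ on some playout in some round. The upper endpoint is then below $\gamma$, and so $Q_n(h)\geq Q_i(h)>r(h)-\gamma$.
\end{proof}

As in Definition~\ref{def:W}, the corridors will come from evaluations of lower order. A {\bf rule} gives each decision history two functions $\ell_h\leq r_h$ of the vector of values at its successors. They must be nondecreasing, commute with adding a constant to all coordinates, and satisfy $\ell_h(0)\leq0\leq r_h(0)$. We allow $\ell_h\equiv-\infty$ and $r_h\equiv\infty$. Finite functions of this kind are $1$-Lipschitz in the maximum norm. On vectors with entries in $[0,1]$ a rule gives intervals that meet $[0,1]$.

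Fix a rule and an integer $K\geq 1$, and put $F_{-1}=F_0=0$. For $1\leq j\leq K$, let $F_j$ be the function that Lemma~\ref{lem:window} produces from the system
\[
C_j=\bigl((j/K)\,u,\ \ell(F_{j-1}),\ r(F_{j-1})\bigr).
\]

\begin{lemma}\label{lem:F}
Let $B\geq2$ bound the number of successors of a decision history.
\begin{enumerate}
\item[(a)] For $0\leq j\leq K$ we have $-j\gamma\leq F_j-F_{j-1}\leq1/K+j\gamma$.
\item[(b)] For $1\leq j\leq K$ and $0<\eta<1/2$, the number $F_j(h)$ can be estimated within $\eta$, with failure probability at most $\eta/B$, using $B^{j-1}(d\log(2B)/\eta)^{O(1)}$ queries. The exponent depends only on $K$ and $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The case $j=0$ is trivial, and $F_0$ fits $C_0$. If the claim holds for $j$, the data of $C_{j+1}$ exceed those of $C_j$ by amounts in $[-j\gamma,1/K+j\gamma]$. Apply Lemma~\ref{lem:comp} in both directions.

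(b) To estimate $Q_{i+1}(h)$ for the system $C_j$, draw $m$ playouts from $h$. Recursively estimate $Q_i$ at their histories, and $F_{j-1}$ at the successors of their decision histories. No calls are needed for $Q_0$ or $F_0$. Compute $Q_i(h)+\Delta_0$ from these estimates on each playout, and average.

The recursion has depth at most $L=Kn$. A call makes at most $m(d+1)$ queries, at most $m(d+1)$ calls for the same system, and at most $mdB$ calls for the previous one. A chain of calls changes system at most $j-1$ times. Hence $T=B^{j-1}(2m(d+1))^L$ bounds both the calls and the queries.

With exact inputs, $Q_i(h)+\Delta_0$ lies in $[0,1]$ and has mean $Q_{i+1}(h)$. Say that a call is bad if the average of this exact quantity over its playouts misses the mean by more than $\tau=3^{-L}\eta$. By Hoeffding's inequality, some call is bad with probability at most $2T\exp(-2m\tau^2)$. This is at most $\eta/B$ for a suitable $m=O(\eta^{-2}\log(Bd/\eta))$, with a constant depending on $L$.

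Finally, $\clip$ is $1$-Lipschitz in the maximum norm of its three arguments. Input errors of size $x$ thus change $\Delta_0$ by at most $2x$, whatever the length of the playout. A call that is not bad then has error at most $3x+\tau$. After $L$ levels the error is at most $3^L\tau=\eta$.
\end{proof}

\subsubsection{Turn-based games with chance}

\begin{theorem}[Chance Moves]\label{thm:chance}
Fix $k\geq1$ and $\eps>1/(k+1)$. On turn-based zero-sum games there is a procedure with regret at most $\eps$ and cost $b^k(2d\log 2b)^{O(1)}$, where the exponent depends only on $k$ and $\eps$.
\end{theorem}
\begin{proof}
Let $K=k+1$ and $\xi=(K+1)\gamma$, with $\gamma$ so small that $1/K+2\xi<\eps$. Use the rule
\[
[\ell_h(x),r_h(x)]=\begin{cases}
[\max_ax_a-\xi,\ \infty]&\text{if Max moves,}\\
[-\infty,\ \min_ax_a+1/K+\xi]&\text{if Min moves.}
\end{cases}
\]
Write $F=F_K$ and $G=F_{K-1}$, so that $G-K\gamma\leq F\leq G+1/K+K\gamma$. If Max moves at $h$, then \eqref{eq:fit} gives $F(h)\geq\max_aF(ha)-1/K-2\xi$, and also
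\[
F(h)=F(h0)\quad\text{or}\quad F(h0)<F(h)\leq\max_aG(ha)-K\gamma.
\]
If Min moves, it gives $F(h)\leq\min_aF(ha)+1/K+2\xi$, and also
\[
F(h)=F(h0)\quad\text{or}\quad F(h0)>F(h)\geq\min_aG(ha)+1/K+K\gamma.
\]

The mover estimates every $G(ha)$ within $\eta$ and selects the action $a^*$ with the best estimate. This action is optimal for $G$ up to $2\eta$. By the two displays, $F(h)$ is then within $2\eta$ of the interval spanned by $F(h0)$ and $F(ha^*)$. She estimates these three numbers within $\eta$. She then plays the mixture of $0$ and $a^*$ whose estimated value is closest to her estimate of $F(h)$.

If all estimates succeed, the mean of $F$ under this mixture is within $6\eta$ of $F(h)$. Some estimate fails with probability at most $(b+3)\eta/b\leq3\eta$. Lemma~\ref{lem:real} gives $|U-F|\leq9d\eta$, so the regret is at most $1/K+2\xi+18d\eta$. Take $\eta$ to be a small constant multiple of $1/d$. The cost follows from Lemma~\ref{lem:F}(b) with $B=b$.
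\end{proof}

\subsubsection{Simultaneous moves}

Now view the values at the successors of a decision history as a matrix $M$, with rows for Max and columns for Min. A player who does not move has a single action. The new difficulty is that nearly optimal strategies may be unable to realise a prescribed payoff, even one close to the value $v$ of $M$. The rule must take account of how exploitable the two defaults are. Let
\[
\lambda=\max_iM_{i0}-v\geq0,\qquad\mu=v-\min_jM_{0j}\geq0.
\]
Fix $\alpha\in(0,1)$, put $\delta=\alpha^2/3$, and define
\begin{equation}\label{eq:rule}
r=v+\tfrac\alpha3\bigl(2\alpha-\min\{\mu,3\alpha\}\bigr),\qquad
\ell^\circ=v-\tfrac\alpha3\bigl(2\alpha-\min\{\lambda,3\alpha\}\bigr),\qquad
\ell=\min\{\ell^\circ,r\}.
\end{equation}
This is a rule, as one sees from the expressions
\begin{align*}
r&=\max\bigl\{(1-\tfrac\alpha3)v+\tfrac\alpha3\min_jM_{0j}+2\delta,\ v-\delta\bigr\},\\
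\ell^\circ&=\min\bigl\{(1-\tfrac\alpha3)v+\tfrac\alpha3\max_iM_{i0}-2\delta,\ v+\delta\bigr\}.
\end{align*}
Let $X(M)$ be the set of mixed rows that guarantee at least $v-3\alpha$, and $Y(M)$ the set of mixed columns that concede at most $v+3\alpha$. Let $\bar p$ and $\bar q$ be the Euclidean projections of the default row and column onto these convex sets.

\begin{lemma}\label{lem:matrix}
Let $M$ have entries in $[0,1]$, and let $\ell-\delta\leq y\leq r+\delta$. Suppose that $y>M_{00}$ implies $y\leq\ell+\delta$, and that $y<M_{00}$ implies $y\geq r-\delta$. Then
\[
\min_{q\in Y(M)}\bar pMq\ \leq\ y\ \leq\ \max_{p\in X(M)}pM\bar q.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:rule}, $|y-v|\leq3\delta=\alpha^2$. Consider the right inequality. If $y\leq v$, an optimal row $p^*$ proves it.

Suppose $\lambda\geq\alpha$. The column $\bar q$ either is the default or concedes exactly $v+3\alpha$, so some row $i$ earns at least $v+\alpha$ against it. Play $i$ with probability $\alpha$ and $p^*$ otherwise. This mixture lies in $X(M)$ and earns at least $v+\alpha^2\geq y$.

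There remains the case $y>v$, $\lambda<\alpha$. Here $\ell+\delta<v<y$, so $y\leq M_{00}$. Also $r>v-\delta$, so $\mu<3\alpha$. Thus $\bar p$ and $\bar q$ are the defaults, and $\bar pM\bar q=M_{00}\geq y$.

For the left inequality, the cases $y\geq v$ and $\mu\geq\alpha$ are symmetric to the first two above. Let $y<v$ and $\mu<\alpha$. Then $r-\delta>v>y$, so $y\geq M_{00}$. Also $\ell<v+\delta<r$, so $\ell=\ell^\circ$ and $\lambda<3\alpha$. Again $\bar p$ and $\bar q$ are the defaults, and $\bar pM\bar q=M_{00}\leq y$.
\end{proof}

So $y$ can be realised by only one player departing from $(\bar p,\bar q)$. This lets the players do without shared samples.

\begin{theorem}[Simultaneous Moves]\label{thm:sim}
Fix $\eps\in(0,1)$. On zero-sum games with chance and simultaneous moves there is a procedure with regret at most $\eps$ and cost $(bd)^{O(1)}$, where the exponent depends only on $\eps$.
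\end{theorem}
\begin{proof}
Use the rule \eqref{eq:rule} with $\alpha=\eps/7$, and choose $K$ and $\gamma$ with $1/K+(K+1)\gamma\leq\delta$. Let $F=F_K$. At a decision history $h$, let $y=F(h)$ and let $M$ be the matrix of values of $F$ at the successors. By Lemma~\ref{lem:F}(a), the corridor of $C_K$ at $h$ has endpoints within $1/K+K\gamma$ of $\ell(M)$ and $r(M)$. So \eqref{eq:fit} yields the hypotheses of Lemma~\ref{lem:matrix}.

\emph{Stability.} Let $M'$ be within $\eta\leq\alpha$ of $M$ in every entry, and put $\theta=2\eta/(3\alpha)$. A row in $X(M)$ is $(3\alpha+2\eta)$-optimal in $M'$. Mixing in an optimal row of $M'$ with weight $\theta$ moves it into $X(M')$. Thus each of the two sets is within $\ell_1$-distance $2\theta$ of the other. If $e_0$ is the default row, the variational inequalities for the two projections give
\[
\langle e_0-\bar p,\ \bar p'-\bar p\rangle\leq2\sqrt2\,\theta,\qquad
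\langle e_0-\bar p',\ \bar p-\bar p'\rangle\leq2\sqrt2\,\theta.
\]
Adding them, $\|\bar p-\bar p'\|_2^2\leq4\eta/\alpha$. Hence $\|\bar p-\bar p'\|_1\leq\zeta:=2\sqrt{b\eta/\alpha}$. The same holds for columns. Note that $\zeta\geq\max\{\eta,2\theta\}$.

\emph{The procedure.} Each player obtains her own estimates $M',y'$ of $M,y$ within $\eta$, by Lemma~\ref{lem:F}(b) with $B=b^2$. She fails with probability at most $2\eta$. She computes $\bar p',\bar q'$ and $D'=\bar p'M'\bar q'-y'$. Max plays $\bar p'$ unless $D'<-4\zeta$, in which case she plays a row $p\in X(M')$ that minimises $|pM'\bar q'-y'|$. Min plays $\bar q'$ unless $D'>4\zeta$, in which case he plays a column $q\in Y(M')$ that minimises $|\bar p'M'q-y'|$.

\emph{Analysis.} Suppose that both players' estimates succeed. Each $D'$ is then within $4\zeta$ of $D=\bar pM\bar q-y$. Assume $D\leq0$; the other case is symmetric. Min then plays his $\bar q'$, which is within $\zeta$ of $\bar q$. If Max plays $\bar p'$, then $D\geq-8\zeta$, and the payoff in $M$ is within $10\zeta$ of $y$. Otherwise $\bar p'M'\bar q'<y'$, while by Lemma~\ref{lem:matrix} and stability some $p\in X(M')$ has $pM'\bar q'\geq y'-4\zeta$. By convexity her minimum is at most $4\zeta$, and the payoff in $M$ is within $8\zeta$ of $y$.

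Allowing for failures, the mean of $F$ over the successors is within $14\zeta$ of $F(h)$. So $|U-F|\leq14d\zeta$ by Lemma~\ref{lem:real}. Each player's lottery, averaged over her coins, is $(3\alpha+4\eta)$-optimal in $M$. The regret is therefore at most $6\alpha+8\eta+28d\zeta$. This is at most $\eps$ when $\eta$ is a small constant multiple of $\eps^3/(bd^2)$. The cost follows from Lemma~\ref{lem:F}(b).
\end{proof}

Apart from queries, our procedures use only arithmetic, linear programs and convex quadratic programs. For fixed $\eps$ they therefore run in polynomial time whenever payoffs are rational and queries can be answered in polynomial time.

\subsection{Beyond zero-sum games}

In a zero-sum game a discovery can be made to fade on its way to the root. With two independent payoffs, the players' incentives can restore it to full strength, like von Neumann's restoring organ for noisy circuits \cite{vN}.

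\begin{theorem}[Impossibility Theorem]\label{thm:hard}
A procedure with regret at most $1/500$ on all deterministic two-player games has cost at least $\frac12b^{\lfloor(d-1)/7\rfloor}$. If such a procedure runs in time polynomial in $d$ for $b=2$, then ${\sf BPP}={\sf PSPACE}$.
\end{theorem}
\begin{proof}
Multiply payoffs by $4$, so that the regret is at most $\rho=1/125$. Distances are in the maximum norm. Let $\mathbf t=(4,2)$ and $\mathbf f=(2,4)$. A \emph{filter} is a chain of six histories placed above a subgame. At each of them the mover either exits with a fixed payoff or continues towards the subgame. We number them upwards from the subgame. The last two rows of the table give the backward induction payoffs.
\[
\begin{array}{l|cccccc}
\text{history}&1&2&3&4&5&6\\\hline
\text{mover}&1&2&1&2&1&2\\
\text{exit payoff}&(3,0)&(1,1)&\mathbf f&(0,3)&(1,1)&\mathbf t\\\hline
\text{subgame pays }\mathbf f&(3,0)&(1,1)&\mathbf f&\mathbf f&\mathbf f&\mathbf f\\
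\text{subgame pays }\mathbf t&\mathbf t&\mathbf t&\mathbf t&(0,3)&(1,1)&\mathbf t
\end{array}
\]
Each of the twelve comparisons has margin at least $1$.

Suppose the vector $(U_1,U_2)$ at the root of the subgame is within $36\rho$ of $\mathbf t$ or of $\mathbf f$. We claim that at the top of the filter it is within $32\rho$ of the same vector. At any of the six histories, let $x\leq1/2$ be the distance of the continuation payoff from its entry in the table. The right action is better by at least $1/2$, so the wrong one has probability at most $2\rho$. The new error is thus at most $8\rho$ if exiting is right, and at most $x+8\rho$ if continuing is right. In the row of $\mathbf f$ the errors are at most $8\rho,8\rho,8\rho,16\rho,24\rho,32\rho$. In the row of $\mathbf t$ they are at most $44\rho,52\rho,60\rho,8\rho,8\rho,8\rho$. All are below $1/2$, which proves the claim.

A \emph{gate} is a history whose $b$ actions lead to filters. Player~1 prefers $\mathbf t$ and player~2 prefers $\mathbf f$, by a margin of at least $2-64\rho\geq1$. If both are available, the mover picks the worse one with probability at most $\rho$. So a gate of player~1 computes OR and a gate of player~2 computes AND, with error at most $32\rho+4\rho=36\rho$.

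Take a complete tree with $m=\lfloor(d-1)/7\rfloor$ levels of gates and $b^m$ input leaves, each paying $\mathbf t$ or $\mathbf f$. Above it, let player~1 choose between entering the tree and the payoff $(3,3)$. By induction, she enters with probability at least $1-2\rho$ if the formula is true, and at most $2\rho$ if it is false.

Let all gates be OR gates. One run at the root then distinguishes, with advantage above $1/2$, the all-$\mathbf f$ input from an input with one uniformly placed $\mathbf t$. With $T$ queries the advantage is at most $T/b^m$, which proves the bound. For the second assertion, take $b=2$ and let the levels follow the quantifiers of a quantified Boolean formula. Queries can be answered in polynomial time, and one run decides the formula with bounded error. That problem is {\sf PSPACE}-complete \cite{SM}.
\end{proof}

The two behaviours are the only ones, if the possible payoffs form a convex set. For a compact convex $S\subseteq[0,1]^N$, let $w(S)$ be the least $w$ such that some line passes within distance $w$, in the maximum norm, of every point of $S$.

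\begin{theorem}[Dichotomy Theorem]\label{thm:dich}
Fix a compact convex set $S\subseteq[0,1]^N$, and consider turn-based $N$-player games with payoff vectors in $S$.
\begin{enumerate}
\item[(a)] For every fixed $\eps>2w(S)$, some procedure of cost $(bd)^{O(1)}$ has regret at most $\eps$.
\item[(b)] If $w(S)>0$, regret at most $w(S)/1500$ requires cost at least $\frac12b^{\lfloor(d-1)/7\rfloor}$, already on deterministic games.
\end{enumerate}
In particular, every fixed positive regret is attainable at polynomial cost if and only if $S$ lies on a line.
\end{theorem}
\begin{proof}
Write $w=w(S)$, and note that $w\leq1/2$.

(a) Let $\{c+sv:s\in\mathbb R\}$ be a best line, with $\|v\|_\infty=1$. For each $x\in S$ fix $s(x)$ with $\|x-c-s(x)v\|_\infty\leq w$. These numbers lie in an interval of length $2$, which we rescale to $[0,1]$. Form a zero-sum game with this payoff, in which Max moves for the players with $v_i\geq0$ and Min moves for the others. A profile with regret $\eps'$ in it has regret at most $2\eps'+2w$ in the original game. Apply Theorem~\ref{thm:chance}.

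(b) Let coordinate $i$ have the largest range $R$ over $S$, with its extremes attained at $p,q\in S$. Some $x\in S$ is at distance at least $w$ from the line through $p$ and $q$. Let $y$ be the point of that line with $y_i=x_i$. Then $|x_j-y_j|\geq w$ for some $j\neq i$.

Project the triangle $pqx$ onto the coordinates $i,j$. The image has area at least $Rw/2$. It lies in a square of side $R$, so its perimeter is at most $4R$. Its inradius is therefore at least $w/4$, and it contains an axis-parallel square of side $w/3$. By convexity every point of this square is the projection of a point of $S$. Scale the games of Theorem~\ref{thm:hard} into the square, with $i$ and $j$ as the only movers. Regret $w/1500$ in the scaled games is regret $1/500$ in the original ones.
\end{proof}

\section{Conclusions and open directions}\label{sec:end}

In a zero-sum game, players who see only a polynomial part of the tree can make every move an approximate best response to the play that really follows. The order of beliefs they need depends on the accuracy alone. In turn-based games with a convex payoff set, this remains possible exactly when all payoffs are affine functions of one quantity. Otherwise every procedure of polynomial cost leaves, in some game, a single move that can be improved by a fixed amount. This applies to any model of limited foresight that can be implemented by such a procedure.

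Three questions remain. Our lower bound on the exponent of $d$ assumes deterministic sight, and randomised search might achieve cost $f(\eps,b)\,d^{O(1)}$ with an absolute exponent. The unspecified exponents in Theorems~\ref{thm:chance} and~\ref{thm:sim} are large, and we do not know whether simultaneous moves really cost more than $(bd)^{O(1/\eps)}$. Finally, Theorem~\ref{thm:dich}(b) uses convexity, which amounts to allowing lotteries over outcomes. We have no classification for deterministic games over a fixed finite set of outcomes.

\begin{thebibliography}{99}
\bibitem{AL} K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. \emph{ICML}, 2017.
\bibitem{CSST} T. Cazenave, A. Saffidine, M. Schofield and M. Thielscher. Nested Monte Carlo search for two-player games. \emph{AAAI}, 2016.
\bibitem{CG} Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
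\bibitem{DGZ} C. Daskalakis, N. Golowich and K. Zhang. The complexity of Markov equilibrium in stochastic games. \emph{COLT}, 2023. arXiv:2204.03991.
\bibitem{Grill} J.-B. Grill, O. Darwiche Domingues, P. M\'enard, R. Munos and M. Valko. Planning in entropy-regularized Markov decision processes and games. \emph{NeurIPS}, 2019.
\bibitem{GT} D. Grossi and P. Turrini. Short sight in extensive games. \emph{AAMAS}, 2012.
\bibitem{Halpern} B. Halpern. Fixed points of nonexpanding maps. \emph{Bulletin of the AMS} 73, 1967.
\bibitem{HG} W. D. Harvey and M. L. Ginsberg. Limited discrepancy search. \emph{IJCAI}, 1995.
\bibitem{Jehiel} P. Jehiel. Limited horizon forecast in repeated alternate games. \emph{Journal of Economic Theory} 67, 1995.
\bibitem{KMS} M. Kearns, Y. Mansour and S. Singh. Fast planning in stochastic games. \emph{UAI}, 2000. arXiv:1301.3867.
\bibitem{KS} C. Kroer and T. Sandholm. Limited lookahead in imperfect-information games. arXiv:1902.06335, 2019.
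\bibitem{MTV} V. Mirrokni, N. Thain and A. Vetta. On the implications of lookahead search in game playing. arXiv:1202.4134, 2012.
\bibitem{RST} A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields} 161, 2015.
\bibitem{Rogers} L. C. G. Rogers. Monte Carlo valuation of American options. \emph{Mathematical Finance} 12, 2002.
\bibitem{Rubinstein} A. Rubinstein. \emph{Modeling Bounded Rationality}. MIT Press, 1998.
\bibitem{SM} L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. \emph{STOC}, 1973.
\bibitem{Turrini} P. Turrini. Computing rational decisions in extensive games with limited foresight. arXiv:1502.03683, 2015.
\bibitem{vN} J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, Princeton University Press, 1956.
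\end{thebibliography}

\end{document}
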